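\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,lmodern}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem*{prob*}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}

\title{A Sharp Data-Rate Theorem for Estimation\\ in Nonlinear Recurrent Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rich an input must be to identify the weights of the recurrent model $x_t=\nabla f(A_\star x_{t-1}+B_\star u_{t-1})$ from one trajectory, for every known convex potential $f$ of condition number $\kappa$. With $n$ states and horizon $T$, the logarithm of the number of input values must be at least $(1-o(1))\frac12\big(\frac{\kappa-1}{\kappa+1}\big)^2n\log\frac{n}{\log T}$. This holds for all estimators and all open-loop inputs. For orthogonal $B_\star$ and arbitrary $A_\star$, a convex program and a sparse quantized Gaussian input attain the bound. In particular, inputs from a fixed alphabet can require exponentially long trajectories even when $\nabla f$ is arbitrarily close to linear, which disproves the recovery guarantee of Bahmani and Romberg as stated. The main ingredient is a sharp geometric theorem. It implies that every set of $n^{o(n)}$ points in $\R^n$ has almost all of its points on a Lipschitz graph of slope $o(1)$.
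\end{abstract}

\section{Introduction}
Let $f:\R^n\to\R$ be a known convex potential with $\nabla f(0)=0$. Starting at $x_0=0$, inputs $u_0,u_1,\dotsc\in\R^p$ generate the states
\begin{equation}\label{eq:dyn}
x_t=\nabla f(A_\star x_{t-1}+B_\star u_{t-1}),
\end{equation}
where $A_\star\in\R^{n\times n}$ and $B_\star\in\R^{n\times p}$ are unknown. \citet{BR} introduced this model in order to go beyond coordinatewise activations and Gaussian inputs. We ask how far these two generalizations can be taken together.

\begin{prob*}
Which inputs allow $A_\star$ and $B_\star$ to be recovered from $u_0,\dotsc,u_{T-1}$ and $x_0,\dotsc,x_T$ for every well-conditioned $f$? How many distinct values must such an input take?
\end{prob*}

The second question arises whenever the input is generated digitally. Say that an input has \emph{rate} $R$ if each $u_t$ takes at most $e^R$ values, and let $p=n$ for the moment. For linear $\nabla f$ and invertible $B_\star$, rate $O(\log n)$ and horizon $O(n)$ suffice. One might expect independent random signs, whose rate is $n\log2$, to cope with a mild nonlinearity. They do not, and neither does any other input of rate $O(n)$.

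Suppose that $f$ may have any condition number up to $\kappa>1$, that $B_\star$ is orthogonal, and that
\[
R=\beta\cdot\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^2n\log n .
\]
We prove that the shortest sufficient horizon, over all inputs of rate $R$ and all estimators, is $\exp(n^{1-\beta+o(1)})$ when $0<\beta<1$, and is $O(n)$ when $\beta>1$. We also give a geometric criterion that decides whether a given symmetric input law permits recovery from polynomially many samples.

\subsection{Related work}
The closest work is that of \citet{BR}, whose model and estimator we use. Their Theorem~1 asserts exact recovery from $\tilde O(n+p)$ samples when the dynamics are contractive, $\nabla f$ is nearly linear, $B_\star$ is well spread, and the input has independent symmetric coordinates with a bounded Orlicz norm. Section~\ref{sec:ex} gives a counterexample to that statement and locates the faulty step. Theorem~\ref{thm:crit} is a valid replacement for its recovery claim.

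\citet{Oymak} analyzes strictly increasing coordinatewise activations with Gaussian inputs and stable dynamics; see also \citet{SO}. \citet{Foster} and \citet{Jain} study generalized linear dynamics, the latter without mixing. In these two papers full-rank noise is added \emph{after} the nonlinearity, so it excites the state directly. \citet{Musavi} obtain finite-sample guarantees under non-active exploration for systems with analytic features. These results give sufficient conditions for estimation. They do not determine how coarse the input can be.

For linear systems, a rank condition on the input guarantees informative data for all controllable systems at once \citep{Willems}. Such an input can fail for a nonlinear system \citep{DT}. It is also classical that a Volterra filter of degree $D$ requires $D+1$ input levels \citep{NV}. There the levels are needed to learn an unknown nonlinearity. In \eqref{eq:dyn} the nonlinearity is known and invertible, and the required resolution grows with the dimension. We borrow the term ``data-rate theorem'' from the theory of stabilization over digital channels \citep{NE}.

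On the geometric side, the union bound of \citet{JL} controls a random projection on all pairs from a set of $e^{cn}$ points. Variants that control most pairs are studied by \citet{Casey}. We need all pairs within most of a set of $n^{cn}$ points. Large subsets on Lipschitz graphs have been studied in fixed dimension by \citet{ST} and \citet{ACP}. We know of no earlier result in the regime considered here.

Our proof borrows several ideas. Matching the pairs that are stretched along a random direction is due to \citet{ARV}. Selecting scales by local volume growth comes from the measured descent of \citet{KLMN}. Measuring dimension by the information lost under Gaussian noise follows \citet{GSV} and \citet{WV}, and one step is a form of the Wasserstein continuity of entropy of \citet{PW}. The potentials are built by the interpolation method of \citet{THG}.

\subsection{Estimator and proposed input}\label{ssec:est}
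The estimator of \citet{BR} is the convex program
\begin{equation}\label{eq:est}
(\hat A,\hat B)\in\argmin_{A,B}\sum_{t=1}^T f(Ax_{t-1}+Bu_{t-1})-\inp{x_t,Ax_{t-1}+Bu_{t-1}}.
\end{equation}
The gradient of the objective vanishes at $(A_\star,B_\star)$. If $f$ is strongly convex and the vectors $z_t=(x_t,u_t)$, $0\le t<T$, span $\R^{n+p}$, then the objective is strictly convex and recovery is exact.

In the other direction, suppose that a fixed nonzero orthogonal projection $P$ satisfies
\begin{equation}\label{eq:hidden}
Px_t=0\qquad\text{for all }0\le t\le T
\end{equation}
with probability at least $1-\delta$. On this event every pair $(A_\star+WP,B_\star)$, with $W\in\R^{n\times n}$, produces the same data. For $N$ distinct such pairs, the success probabilities of any estimator therefore sum to at most $1+N\delta$. As $N$ is arbitrary, its worst-case success probability is at most $\delta$. The pairs can be taken far apart, so approximate recovery fails too.

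The input that attains the optimal rate is built as follows. Fix $\theta\in(0,1]$ and $\Delta>0$. Let $g$ be standard Gaussian in $\R^p$, and let $S$ contain each index independently with probability $\theta$. Write $g_S$ for $g$ with its entries outside $S$ set to zero, and put
\begin{equation}\label{eq:input}
u=\text{the nearest point to $g_S$ in }\Delta\mathbb Z^p .
\end{equation}

\subsection{Assumptions}
Logarithms are natural, and $\norm{\cdot}$ is the Euclidean or operator norm. Fix $0<\lambda<\varLambda$, and set
\[
\kappa=\frac{\varLambda}{\lambda},\qquad m=\frac{\varLambda+\lambda}{2},\qquad \rho=\frac{\kappa-1}{\kappa+1}.
\]

\begin{asm}[regularity of $f$]
The potential belongs to the class $\cF$ of $\lambda$-strongly convex functions on $\R^n$ whose gradient is $\varLambda$-Lipschitz and vanishes at the origin.
\end{asm}

A set $E$ is \emph{$\rho$-flat along} an orthogonal projection $P$ if
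\[
\norm{P(x-y)}\le\rho\norm{x-y}\qquad\text{for all }x,y\in E .
\]
If $P=ww^\top$ for a unit vector $w$, we say ``along $w$''. This means that $E$ lies on a Lipschitz graph over $w^\perp$ of slope $\rho/\sqrt{1-\rho^2}$. A set is \emph{flat} if it is $\rho$-flat along some unit vector. Translates and closures of flat sets are flat. The next lemma shows that flat sets play the role for $\cF$ that hyperplanes play for linear maps.

\begin{lem}\label{lem:flat}
\begin{enumerate}
\item[(i)] For $f\in\cF$ and a unit vector $w$, each level set of $x\mapsto\inp{w,\nabla f(x)}$ is $\rho$-flat along $w$.
\item[(ii)] If $E$ contains $0$ and is $\rho$-flat along $P$, then some $f\in\cF$ satisfies $\nabla f(x)=m(I-P)x$ for all $x\in E$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $L=\varLambda-\lambda=2\rho m$. The function $f-\frac\lambda2\norm{\cdot}^2$ is convex and $L$-smooth. Cocoercivity of its gradient \citep[Theorem 2.1.5]{Nesterov} says exactly that $x\mapsto\nabla f(x)-mx$ is $\rho m$-Lipschitz. This proves (i).

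For (ii), let $Q=m(I-P)-\lambda I=\frac L2I-mP$. Every difference $d$ of two points of $E$ satisfies
\begin{equation}\label{eq:coco}
\norm{Qd}^2-L\inp{d,Qd}=m^2\norm{Pd}^2-\rho^2m^2\norm d^2\le0 .
\end{equation}
Following \citet{THG}, define $\psi=\sup_{x\in E}\psi_x$, where
\[
\psi_x(y)=\inp{x,y}-\tfrac12\inp{x,Qx}+\tfrac1{2L}\norm{y-Qx}^2 .
\]
For $x,x'\in E$ and $d=x'-x$, inequality \eqref{eq:coco} gives
\[
\psi_x(Qx')-\psi_{x'}(Qx')=\tfrac1{2L}\norm{Qd}^2-\tfrac12\inp{d,Qd}\le0 .
\]
Thus $\psi(Qx')=\psi_{x'}(Qx')$, and $x'=\nabla\psi_{x'}(Qx')$ is a subgradient of $\psi$ at $Qx'$. The function $\psi$ is proper, closed and $1/L$-strongly convex. Its conjugate $\psi_*$ is therefore convex and $L$-smooth \citep[Theorem 2]{THG}, and $\nabla\psi_*(x')=Qx'$. Take $f=\psi_*+\frac\lambda2\norm{\cdot}^2$.
\end{proof}

\begin{asm}[open-loop input of rate $R$]\label{asm:u}
The joint law of $u_0,\dotsc,u_{T-1}$ is chosen without reference to $f$ or to the observed states, and each $u_t$ takes at most $e^R$ values.
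\end{asm}

The set of values may change with $t$. Any dependence between coordinates or between times is allowed, and no moments are assumed. We impose no stability condition on $A_\star$.

\section{Main result}
Let $p=n$. Define $R^\star(n,T)$ as the least $R$ for which some input obeying Assumption~\ref{asm:u}, and some estimator that knows $f$, recover $(A_\star,B_\star)$ with probability at least $1/2$ for each $f\in\cF$, each $A_\star$, and each orthogonal $B_\star$.

\begin{thm}[optimal rate]\label{thm:main}
Suppose that $n\to\infty$, $T/n\to\infty$ and $(\log T)/n\to0$. Then
\[
R^\star(n,T)=(1+o(1))\,\frac{\rho^2}{2}\,n\log\frac{n}{\log T}.
\]
This rate is attained, with success probability tending to one, by the convex program \eqref{eq:est} and i.i.d.\ truncated copies of \eqref{eq:input}.
\end{thm}

At polynomial horizons, the optimal input activates a random fraction of about $\rho^2$ of the channels, and spends about $\frac12\log_2n$ bits on each. The lower bound is a special case of the following nonasymptotic statement, in which $p$ and $B_\star$ are arbitrary.

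\begin{thm}[converse]\label{thm:conv}
There is a constant $C=C(\rho)>0$ with the following property. Fix any $A_\star$, $B_\star$ and $T\ge2$. Let $n_0=n-\rank A_\star$, and suppose that $\ell=\log(n_0/\log T)$ is positive. Consider any input obeying Assumption~\ref{asm:u} with
\[
R\le\frac{\rho^2}2n_0\ell-Cn_0\sqrt\ell .
\]
Then there are $f\in\cF$ and an orthogonal projection $P$ of rank $\lceil3\log T\rceil$ for which \eqref{eq:hidden} holds with probability at least $1-1/T$.
\end{thm}

The upper bound comes from a criterion that applies to every i.i.d.\ input, discrete or not. For a random vector $u\in\R^p$, define
\[
q=\inf_{E}\P(B_\star u\notin E),\qquad q_0=\inf_{E'}\P(u\notin E'),
\]
where $E$ ranges over closed flat sets in $\R^n$ and $E'$ over affine hyperplanes in $\R^p$.

\begin{thm}[criterion]\label{thm:crit}
Let the inputs be i.i.d.\ copies of $u$, and let $\delta\in(0,1)$.
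\begin{enumerate}
\item[(i)] If $T\min\{q,q_0\}\ge24(n+p+\log(1/\delta))$, then for each $f\in\cF$ and each $A_\star$, the program \eqref{eq:est} recovers $(A_\star,B_\star)$ exactly with probability at least $1-\delta$.
\item[(ii)] If $u$ is symmetric, $A_\star=0$ and $2Tq<\delta$, then for some $f\in\cF$ and some $P$ of rank one, \eqref{eq:hidden} holds with probability at least $1-\delta$.
\end{enumerate}
\end{thm}

Thus, for symmetric inputs with $q_0$ bounded below, a polynomial horizon suffices for all $f$ and $A_\star$ if and only if $1/q$ is polynomial. Most of the work goes into the following geometric theorem, which yields Theorem~\ref{thm:conv}.

\begin{thm}[flattening]\label{thm:geo}
For each $\rho\in(0,1)$ there is $C_0>0$ with the following property. Let $1\le k<n$ and $\ell=\log(n/k)$. Let $\nu$ be a probability measure on $\R^n$ supported on at most
\[
\exp\Big(\frac{\rho^2}2n\ell-C_0n\sqrt\ell\Big)
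\]
points. Then some set $E$ with $\nu(E)\ge1-e^{-k}$ is $\rho$-flat along an orthogonal projection of rank $k$.
\end{thm}

No assumption is made on the positions or the separation of the points. Discarding some of them is unavoidable, since the origin together with a net of the sphere gives a non-flat set of only $e^{O(n)}$ points. The constant $\rho^2/2$ cannot be increased, as that would contradict the upper bound in Theorem~\ref{thm:main}.

The scope of the converse should be noted. Its potential depends on the input law and on $(A_\star,B_\star)$, and in general it is not separable. The theorem makes no claim about coordinatewise activations or about invertible $A_\star$. Feedback is also excluded, although Proposition~\ref{prop:grid} below covers it for uniform quantizers.

\section{Examples}\label{sec:ex}
\paragraph{Finite alphabets.}
Suppose that $p=O(n)$, that each channel takes a bounded number of values, and that $\rank A_\star\le n/2$. Then $R=O(n_0)$, so Theorem~\ref{thm:conv} applies with $\ell$ bounded. For every $\kappa>1$ and every $B_\star$, some potential hides a constant fraction of the state space for $e^{\Omega(n)}$ steps.

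One instance can be checked by hand. Let $B_\star=[\,I\ \ I\,]$, let $u$ have independent uniform $\pm1$ entries, and put
\[
E=\Big\{x\in\{-2,0,2\}^n:\ \Big|\sum_ix_i\Big|\le\rho^2n\Big\},\qquad w=n^{-1/2}(1,\dotsc,1).
\]
A difference $d$ of points of $E$ obeys both $|\sum_id_i|\le2\rho^2n$ and $|\sum_id_i|\le\norm d^2/2$. Multiplying these bounds shows that $E$ is $\rho$-flat along $w$. (The same feature of the cube underlies the standard example showing that Talagrand's concentration inequality needs convexity.) Hoeffding's inequality gives $\P(B_\star u\notin E)\le2e^{-\rho^4n/4}$. Take $f$ from Lemma~\ref{lem:flat}(ii) and $A_\star=\frac12ww^\top$. By induction, $\inp{w,x_t}=0$ for all $t\le T$ with probability at least $1-2Te^{-\rho^4n/4}$.

With $\lambda=1$ and $\varLambda=1.1$, this instance meets every hypothesis of \citet[Theorem 1]{BR}. In their notation one can take $F\equiv mI$, $\varepsilon=0.05$, $\alpha=K=2$, $\eta=3$ and $\beta=1$, and their constant $\theta$ exceeds $0.38$. That theorem would give recovery from $\tilde O(n)$ samples, so it is false as stated. The error is in the proof of their Lemma~6. Flipping one input coordinate moves the argument of $\nabla f$ along one column of $B_\star$, but the linear term displayed there uses the other $p-1$ columns.

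\paragraph{Uniform quantizers.}
On a product grid, a lack of resolution can be permanent. The next result applies when $\log M\le\frac{\rho^2}2\log n-O(\sqrt{\log n})$, which is the same rate per channel as in Theorem~\ref{thm:main} at polynomial horizons.

\begin{prop}\label{prop:grid}
Let $\Delta>0$, and let $M\ge1$ be an integer with $4+\sqrt{1+2\log M}\le\rho\sqrt{\log n}$. Then the whole grid $E=\Delta\{-M,\dotsc,M\}^n$ is flat. Consequently, for $A_\star=0$ there are $f\in\cF$ and $P$ of rank one such that \eqref{eq:hidden} holds for every $T$ and every input sequence with $B_\star u_t\in E$. This includes inputs chosen by feedback with knowledge of $f$.
\end{prop}
\begin{proof}
Let $w$ be the unit vector proportional to $(i^{-1/2})_{i\le n}$, a vector of norm at least $\sqrt{\log n}$. It suffices to show that $|\sum_id_i/\sqrt i|\le(4+\sqrt{1+2\log M})\norm d$ for integer vectors $d$ with $|d_i|\le2M$. By rearrangement, assume that $d_1\ge\dotsb\ge d_k\ge1$ and that the other entries vanish. With $j=\lfloor k/M^2\rfloor$,
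\[
\sum_{i\le j}\frac{d_i}{\sqrt i}\le4M\sqrt j\le4\sqrt k\le4\norm d,\qquad
\sum_{j<i\le k}\frac{d_i}{\sqrt i}\le\norm d\Big(\sum_{j<i\le k}\frac1i\Big)^{1/2}\le\norm d\sqrt{1+2\log M}.
\]
The second claim follows from Lemma~\ref{lem:flat}(ii).
\end{proof}

\paragraph{Saturated and intermittent inputs.}
A Gaussian signal that is clipped, or switched off at random, has both atoms and a density. For such inputs $\rho^2$ is again the threshold. The proof is in Appendix~\ref{app:tech}.

\begin{prop}\label{prop:mix}
Let $B_\star$ be orthogonal. Let the coordinates of $u$ be i.i.d.\ with a fixed symmetric subexponential law $\mu=\theta\mu_{\rm ac}+(1-\theta)\mu_{\rm at}$, where $\mu_{\rm ac}$ is a probability measure with a density and $\mu_{\rm at}$ is a purely atomic one. If $\theta>\rho^2$, then $\min\{q,q_0\}\ge(\theta-\rho^2)/2$. If $\theta<\rho^2$, then $q\le4e^{-cn}$ for some $c=c(\mu,\rho)>0$.
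\end{prop}

By Theorem~\ref{thm:crit}, the required horizon is linear in the first case and exponential in the second.

\section{Proof of the main result}
We first prove the geometric theorem, then the converse, and finally the upper bound. The lemmas stated along the way are proved in Appendix~\ref{app:tech}.

To flatten a set, we choose a random direction and delete an endpoint of each pair that is too closely aligned with it. The first lemma treats pairs of about the same length. Its idea is as follows. If many points had partners displaced roughly along a random direction, then adding Gaussian noise would resemble moving within the set. The $i$th addition of noise would erase about $\zeta n/(2i)$ nats of information about the starting point. The sum of these losses cannot exceed the logarithm of the number of points.

\begin{lem}[one scale]\label{lem:one}
Let $\nu$ be a probability measure on a set $\cX\subset\R^n$ of at most $e^H$ points. Let $\tau>0$, $\zeta\in(0,1)$ and $0<K\le n$ satisfy
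\begin{equation}\label{eq:cond}
H+6\sqrt{n(H+n)}<\frac{\zeta n}2\log\frac nK .
\end{equation}
For a standard Gaussian vector $g$, there is a set $D=D(g)\subset\cX$ with $\E\nu(D)\le2e^{-K}$ that contains $x$ or $y$ whenever $x,y\in\cX$ and
\begin{equation}\label{eq:edge}
\norm{y-x-\tau g}^2\le(1-\zeta)n\tau^2 .
\end{equation}
\end{lem}

The distances in $\cX$ may occupy too many scales for a union bound. The second lemma shows that each point matters at only a few of them. Given $\rho_1\in(0,1)$ and a unit vector $w$, call a pair $x,y$ \emph{steep} if $|\inp{w,y-x}|>\rho_1\norm{y-x}$.

\begin{lem}[few scales matter]\label{lem:scales}
Let $\nu$ be a probability measure on $\cX\subset\R^n$ with $\nu(x)\ge e^{-H}$ for all $x\in\cX$. Let $\epsilon\in(0,1/2]$, $r_j=(1+\epsilon)^j$ for $j\in\mathbb Z$, and $J=\lceil\log(32/\rho_1)/\log(1+\epsilon)\rceil$. Let $w$ be uniform on the unit sphere. There are deterministic sets $\cX_j\subset\cX$ and a set $D'=D'(w)\subset\cX$ such that
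\[
\sum_j\nu(\cX_j)\le\frac{32JH}{\rho_1^2n},\qquad \E\nu(D')\le2JHe^{-\rho_1^2n/16},
\]
and every steep pair $x,y\in\cX\setminus D'$ with $r_j\le\norm{y-x}<r_{j+1}$ is contained in $\cX_j$.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:geo}}]
The support $\cX$ is nonempty, so $\sqrt\ell\ge2C_0/\rho^2$. By taking $C_0$ large we may assume that $\ell$ exceeds any given constant depending on $\rho$. Let $\bar\nu$ be the average of $\nu$ and the uniform law on $\cX$. Then $\bar\nu(x)\ge e^{-H}$ on $\cX$, where
\[
H=\frac{\rho^2}2n\ell-C_0n\sqrt\ell+\log2\le n\ell .
\]
Set $\epsilon=\ell^{-1/2}$, $\rho_1=(1-\epsilon)\rho$, $K=k\ell\le n$, and $\zeta=\rho_1^2-3\epsilon\ge\rho^2-5\epsilon>0$. The left side of \eqref{eq:cond} is at most $\frac{\rho^2}2n\ell-(C_0-10)n\sqrt\ell$. The right side equals $\frac{\zeta n}2(\ell-\log\ell)\ge\frac{\rho^2}2n\ell-3n\sqrt\ell$. Hence \eqref{eq:cond} holds if $C_0\ge14$.

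Let $g$ be standard Gaussian and $w=g/\norm g$. Apply Lemma~\ref{lem:scales} to $\bar\nu$. For each nonempty $\cX_j$, apply Lemma~\ref{lem:one} to $\bar\nu(\cdot\mid\cX_j)$ with $\tau_j=r_j/(\rho_1\sqrt n)$. This gives sets $D_j$ with $\E\bar\nu(D_j)\le2e^{-K}\bar\nu(\cX_j)$.

Suppose that $a=\norm g/\sqrt n$ satisfies $|a-1|\le\epsilon$. Consider a steep pair outside $D'$, ordered so that $\inp{w,y-x}>0$. Choose $j$ with $b=\norm{y-x}/r_j\in[1,1+\epsilon)$. Then $x,y\in\cX_j$, and
\[
\frac{\norm{y-x-\tau_jg}^2}{n\tau_j^2}\le\rho_1^2b^2-2\rho_1^2ab+a^2=(1-\rho_1^2)a^2+\rho_1^2(b-a)^2\le1-\rho_1^2+3\epsilon=1-\zeta .
\]
So $x$ or $y$ lies in $D_j$, and removing $D'$ and all the $D_j$ leaves no steep pair.

Let $\omega(w)$ be the least $\bar\nu$-mass whose removal makes $\cX$ $\rho_1$-flat along $w$. By the above and Lemma~\ref{lem:std}(ii),
\[
\E\,\omega(w)\le2e^{-n/(2\ell)}+2JHe^{-\rho_1^2n/16}+\frac{64JH}{\rho_1^2n}e^{-k\ell}\le e^{-k\ell/2}.
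\]
The last inequality holds for large $\ell$ because $J=O(\sqrt\ell)$, $H\le n\ell$ and $n=ke^\ell$.

Take an $\epsilon$-net of the unit sphere of a $k$-dimensional subspace, with at most $(3/\epsilon)^k$ points, and apply a uniformly random rotation. Each net point becomes uniform on the sphere. Hence for some rotation the rotated net $\mathcal N$ satisfies
\[
\sum_{w\in\mathcal N}\omega(w)\le(3\sqrt\ell)^ke^{-k\ell/2}\le\tfrac12e^{-k}.
\]
Since $\nu\le2\bar\nu$, some set $E$ with $\nu(E)\ge1-e^{-k}$ is $\rho_1$-flat along every $w\in\mathcal N$. Let $P$ project onto the rotated subspace. Each difference $d$ of points of $E$ obeys $\norm{Pd}\le(1-\epsilon)^{-1}\max_{w\in\mathcal N}|\inp{w,d}|\le\rho\norm d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:conv}}]
Take $C=C_0+3$. Let $\varPi$ be the orthogonal projection onto $V=\operatorname{range}(A_\star)^\perp$, which has dimension $n_0$. On $V$ define
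\[
\nu=\frac12\delta_0+\frac1{2T}\sum_{t=0}^{T-1}\operatorname{Law}(\varPi B_\star u_t).
\]
Since $R\ge0$, the hypothesis forces $\sqrt\ell\ge2C/\rho^2\ge6$. Therefore $k=\lceil3\log T\rceil\le5\log T<n_0$, and $\ell'=\log(n_0/k)$ lies in $[\ell-\log5,\ell]$. The logarithm of the support size of $\nu$ is at most
\[
R+\log(2T)\le R+2n_0\le\frac{\rho^2}2n_0\ell'-C_0n_0\sqrt{\ell'} .
\]
Theorem~\ref{thm:geo} gives a rank-$k$ projection $P$ with range in $V$, and a set $E_0\subset V$ that is $\rho$-flat along $P$ and has $\nu(E_0)\ge1-T^{-3}$. In particular $0\in E_0$.

As $P=P\varPi$, the cylinder $E=\{x:\varPi x\in E_0\}$ is also $\rho$-flat along $P$. Let $f$ be the potential that Lemma~\ref{lem:flat}(ii) provides for $E$. With probability at least $1-2T\cdot T^{-3}\ge1-1/T$, we have $\varPi B_\star u_t\in E_0$ for all $t<T$. On that event $A_\star x_t+B_\star u_t\in E$, because $\varPi A_\star=0$. Hence $Px_{t+1}=0$ for all $t<T$.
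\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:crit}}]
(i) Let $q_*=\min\{q,q_0\}$. Fix an odd $t<T$ and condition on $u_0,\dotsc,u_{t-2}$. These inputs determine $x_{t-1}$ and $z_1,z_3,\dotsc,z_{t-2}$. If the latter vectors do not span $\R^{n+p}$, choose a unit vector $w=(w_1,w_2)$ orthogonal to them.

If $w_2\ne0$, then given $u_{t-1}$ the equation $\inp{w,z_t}=0$ confines $u_t$ to an affine hyperplane. If $w_2=0$, it confines $B_\star u_{t-1}$ to a closed flat set, by Lemma~\ref{lem:flat}(i). In either case $z_t$ enlarges the span with conditional probability at least $q_*$.

There are $N=\lfloor T/2\rfloor\ge T/3$ odd times, and $Nq_*\ge8(n+p+\log(1/\delta))$. By Chernoff's bound, the probability of not spanning is at most $\P(\mathrm{Bin}(N,q_*)<n+p)\le e^{-Nq_*/8}\le\delta$.

(ii) Choose a set $E_0$, $\rho$-flat along some $w$, with $\P(B_\star u\notin E_0)\le\delta/(2T)$. If both $x$ and $-x$ lie in $E_0$, then $|\inp{w,x}|\le\rho\norm x$. Thus $E=(E_0\cap-E_0)\cup\{0\}$ is $\rho$-flat along $w$. By symmetry it contains all of $B_\star u_0,\dotsc,B_\star u_{T-1}$ with probability at least $1-\delta$. Now apply Lemma~\ref{lem:flat}(ii).
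\end{proof}

It remains to show that the proposed input escapes every flat set.

\begin{lem}[escape probability]\label{lem:escape}
Suppose that $B_\star$ has rank $n$, and let $\chi$ be the ratio of its largest singular value to its $n$th. If $0<\epsilon\le1-\rho^2-\chi^2(1-\theta)$, then the input \eqref{eq:input} satisfies
\[
\min\{q,q_0\}\ge\frac\epsilon4\exp\Big(-\frac{16\chi^2\Delta^2p}{\epsilon^2}\Big).
\]
\end{lem}

For example, $\theta=1$ and $\Delta=1/(\chi\sqrt p)$ give recovery from $T=O(n+p)$ samples for every $B_\star$ of rank $n$, with a constant that depends only on $\rho$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\ell=\log(n/\log T)$, which tends to infinity. Theorem~\ref{thm:conv} with $A_\star=0$ and $B_\star=I$, together with Section~\ref{ssec:est}, gives $R^\star\ge\frac{\rho^2}2n\ell-Cn\sqrt\ell$.

For the upper bound, fix $0<\epsilon<(1-\rho^2)/2$ and use \eqref{eq:input} with
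\[
\theta=\rho^2+\epsilon,\qquad\Delta^2=\frac{\epsilon^2\log(T/n)}{32n}.
\]
Lemma~\ref{lem:escape} with $\chi=1$ gives $T\min\{q,q_0\}\ge\frac\epsilon4n\sqrt{T/n}$. For large $n$, Theorem~\ref{thm:crit}(i) therefore applies with $\delta=e^{-n}$.

Now replace $u_t$ by $0$ whenever $|S|>s=\lfloor(\theta+\epsilon)n\rfloor$ or $\norm g>2\sqrt n$. By Hoeffding's inequality and Lemma~\ref{lem:std}(ii), this changes the trajectory with probability at most $T(e^{-2\epsilon^2n}+e^{-n/2})=o(1)$. Once $\Delta\le1$, the truncated $u_t/\Delta$ is an integer vector with at most $s$ nonzero entries and $\ell_1$ norm at most $3n/\Delta$. The number of such vectors is at most
\[
\binom ns2^s\binom{\lfloor3n/\Delta\rfloor+s}{s}\le4^n\Big(\frac{4en}{s\Delta}\Big)^s .
\]
The rate is thus at most
\[
s\log\frac1\Delta+O(n)\le\frac{\rho^2+2\epsilon}2\,n\log\frac n{\log(T/n)}+O_\epsilon(n).
\]
If $T\ge n^2$, the last logarithm is within $\log2$ of $\ell$. If $T<n^2$, both quantities are $(1+o(1))\log n$. Letting $\epsilon\to0$ slowly completes the proof.
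\end{proof}

The same argument with $\epsilon$ fixed and $\Delta=n^{-1/2}$ gives $T=O_\epsilon(n)$ at rate $\frac{\rho^2+2\epsilon}2n\log n+O(n)$. This is the case $\beta>1$ in the introduction. The case $\beta<1$ follows from Theorem~\ref{thm:main} with $\log T$ equal to a power of $n$.

{\small
\begin{thebibliography}{99}
\bibitem[Alberti et~al.(2005)]{ACP} G.~Alberti, M.~Cs\"ornyei, and D.~Preiss. Structure of null sets in the plane and applications. In \emph{European Congress of Mathematics}, 2005.
\bibitem[Alon et~al.(1986)]{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 1986.
\bibitem[Arora et~al.(2009)]{ARV} S.~Arora, S.~Rao, and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM}, 56, 2009.
\bibitem[Bahmani and Romberg(2019)]{BR} S.~Bahmani and J.~Romberg. Convex programming for estimation in nonlinear recurrent models. arXiv:1908.09915, 2019.
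\bibitem[Ball(1997)]{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem[Casey(2023)]{Casey} M.~P. Casey. Bulk Johnson--Lindenstrauss lemmas. arXiv:2307.07704, 2023.
\bibitem[De~Persis and Tesi(2021)]{DT} C.~De~Persis and P.~Tesi. Designing experiments for data-driven control of nonlinear systems. arXiv:2103.16509, 2021.
\bibitem[Foster et~al.(2020)]{Foster} D.~Foster, A.~Rakhlin, and T.~Sarkar. Learning nonlinear dynamical systems from a single trajectory. In \emph{L4DC}, 2020.
\bibitem[Guo et~al.(2005)]{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[Jain et~al.(2021)]{Jain} P.~Jain, S.~Kowshik, D.~Nagaraj, and P.~Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. arXiv:2105.11558, 2021.
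\bibitem[Johnson and Lindenstrauss(1984)]{JL} W.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
\bibitem[Krauthgamer et~al.(2005)]{KLMN} R.~Krauthgamer, J.~Lee, M.~Mendel, and A.~Naor. Measured descent: a new embedding method for finite metrics. \emph{Geom. Funct. Anal.}, 15, 2005.
\bibitem[Laurent and Massart(2000)]{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Musavi et~al.(2026)]{Musavi} N.~Musavi, Z.~Guo, G.~Dullerud, and Y.~Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026.
\bibitem[Nair and Evans(2004)]{NE} G.~Nair and R.~Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43, 2004.
\bibitem[Nesterov(2004)]{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
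\bibitem[Nowak and Van~Veen(1994)]{NV} R.~Nowak and B.~Van~Veen. Random and pseudorandom inputs for Volterra filter identification. \emph{IEEE Trans. Signal Process.}, 42, 1994.
\bibitem[Oymak(2019)]{Oymak} S.~Oymak. Stochastic gradient descent learns state equations with nonlinear activations. In \emph{COLT}, 2019.
\bibitem[Polyanskiy and Wu(2016)]{PW} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem[Sattar and Oymak(2022)]{SO} Y.~Sattar and S.~Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem[Szab\'o and Tardos(2001)]{ST} T.~Szab\'o and G.~Tardos. A multidimensional generalization of the Erd\H{o}s--Szekeres lemma on monotone subsequences. \emph{Combin. Probab. Comput.}, 10, 2001.
\bibitem[Talagrand(1996)]{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
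\bibitem[Taylor et~al.(2017)]{THG} A.~Taylor, J.~Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\bibitem[Willems et~al.(2005)]{Willems} J.~Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor. A note on persistency of excitation. \emph{Systems Control Lett.}, 54, 2005.
\bibitem[Wu and Verd\'u(2011)]{WV} Y.~Wu and S.~Verd\'u. MMSE dimension. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\end{thebibliography}}

\appendix
\section{Proofs for technical lemmas}\label{app:tech}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:one}}]
Rescale so that $\tau=1$. Write $\gamma$ for the standard Gaussian measure, $h$ for differential entropy, and $Q_\xi$ for the law of a random variable $\xi$.

\emph{A random matching.} Go through the ordered pairs satisfying \eqref{eq:edge} in a fixed order. Give each one the largest weight $\pi_g(x,y)\ge0$ permitted by the constraints
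\[
\sum_y\pi_g(x,y)\le\nu(x),\qquad\sum_x\pi_g(x,y)\le\nu(y).
\]
All other pairs get weight zero. The weights are measurable in $g$, since they depend only on which pairs satisfy \eqref{eq:edge}. Let $D$ consist of the points at which one of the two constraints is tight. Then $D$ meets every pair satisfying \eqref{eq:edge}, and $\nu(D)\le2\sum_{x,y}\pi_g(x,y)$. It suffices to prove that $a=\E\sum_{x,y}\pi_g(x,y)\le e^{-K}$.

Suppose that $a>e^{-K}$. Let $(G,X,Y)$ have the law $a^{-1}\pi_g(x,y)\,\gamma(dg)$. Then
\begin{equation}\label{eq:dom}
Q_{G,X}\le e^K\gamma\otimes\nu,\qquad Q_{G,Y}\le e^K\gamma\otimes\nu,\qquad\norm{Y-X-G}^2\le(1-\zeta)n .
\end{equation}
The first bound and the chain rule give $\E\,\KL(Q_{G\mid X}\,\|\,\gamma)\le K$. Apply Lemma~\ref{lem:std}(i) conditionally on $X$. It yields a standard Gaussian vector $G'$, independent of $X$, with
\begin{equation}\label{eq:T2}
\E\norm{G-G'}^2\le2K .
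\end{equation}
Let $Z$ be standard Gaussian and independent of all these variables. For integers $i\ge1$, consider the mutual information
\[
I_i=I(X;X+\sqrt i\,Z)=h(X+\sqrt i\,Z)-\frac n2\log(2\pi ei)\in[0,H].
\]
We bound $I_i-I_{i+1}$ from below. Fix $i$, and let $\nu_i$ be the density of $\nu*\mathrm{Normal}(0,iI)$. Then
\[
-\log\nu_i(v)=\varPsi(v)+\frac n2\log(2\pi i),\qquad\text{where}\quad\varPsi(v)=-\log\sum_x\nu(x)e^{-\norm{v-x}^2/(2i)} .
\]
Put $U=X+G+\sqrt i\,Z$. We estimate $\E\varPsi(U)$ from both sides.

\emph{Upper bound.} Let $U'=Y+\sqrt i\,Z$. Given $(G,X,Y)$, the vectors $U$ and $U'$ are Gaussian with covariance $iI$ and means $X+G$ and $Y$. Data processing and \eqref{eq:dom} give $\KL(Q_{G,U}\,\|\,Q_{G,U'})\le(1-\zeta)n/(2i)$. Moreover, $Q_{G,U'}\le e^K\gamma\otimes\nu_i$. Consequently
\[
\KL(Q_{G,U}\,\|\,\gamma\otimes\nu_i)\le\frac{(1-\zeta)n}{2i}+K .
\]
The left side equals $\KL(Q_G\,\|\,\gamma)-h(U\mid G)-\E\log\nu_i(U)$. Its first term is nonnegative, and $h(U\mid G)=h(X+\sqrt i\,Z\mid G)\le h(X+\sqrt i\,Z)$. Hence
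\begin{equation}\label{eq:up}
\E\varPsi(U)\le I_i+\frac n2+\frac{(1-\zeta)n}{2i}+K .
\end{equation}

\emph{Lower bound.} The vector $U''=X+G'+\sqrt i\,Z$ has the law of $X+\sqrt{i+1}\,Z$. Since $-\E\log\nu_i(U'')\ge h(U'')$, we obtain
\[
\E\varPsi(U'')\ge\varTheta:=I_{i+1}+\frac n2+\frac n2\log\Big(1+\frac1i\Big).
\]
Note that $\varTheta\le H+n$. By Lemma~\ref{lem:lip}, \eqref{eq:T2} and the triangle inequality in $L^2$, we have $\sqrt{\E\varPsi(U)}\ge\sqrt\varTheta-\sqrt{K/i}$. As $(b-c)_+^2\ge b^2-2bc$ for $b,c\ge0$, it follows that
\begin{equation}\label{eq:low}
\E\varPsi(U)\ge\varTheta-2\sqrt{(H+n)K/i}.
\end{equation}

\emph{Summation.} Together, \eqref{eq:up} and \eqref{eq:low} give
\[
I_i-I_{i+1}\ge\frac n2\log\Big(1+\frac1i\Big)-\frac{(1-\zeta)n}{2i}-K-2\sqrt{(H+n)K/i}.
\]
Sum over $1\le i\le N=\lfloor n/K\rfloor$, using $\sum_{i\le N}1/i\le1+\log N$ and $\sum_{i\le N}i^{-1/2}\le2\sqrt N$. Since $N+1\ge n/K$ and $NK\le n$, we get
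\[
H\ge I_1-I_{N+1}\ge\frac{\zeta n}2\log\frac nK-\frac{3n}2-4\sqrt{n(H+n)} .
\]
This contradicts \eqref{eq:cond}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scales}}]
Let $\cB(x,r)$ denote the closed ball. For $x\in\cX$, the function $\phi_x(r)=\log\nu(\cB(x,r))$ is nondecreasing with values in $[-H,0]$. Our choice of $J$ ensures that $4r_j\le\rho_1r_{j+J}/8$. Telescoping therefore gives
\begin{equation}\label{eq:tele}
\sum_j\big(\phi_x(4r_j)-\phi_x(\rho_1r_j/8)\big)\le JH .
\end{equation}
Put $\varGamma=e^{\rho_1^2n/32}$ and
\[
\cX_j=\big\{x\in\cX:\ \nu(\cB(x,4r_j))>\varGamma\,\nu(\cB(x,\rho_1r_j/8))\big\}.
\]
By \eqref{eq:tele}, each point lies in at most $JH/\log\varGamma$ of these sets. This proves the first bound.

For $x\in\cX$, let $\mathcal Y_j(x)=\{y\in\cX\setminus\cX_j:r_j\le\norm{y-x}<r_{j+1}\}$. Let $D'$ be the set of $x$ that form a steep pair with some point of $\bigcup_j\mathcal Y_j(x)$. The last assertion of the lemma then holds by definition.

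It remains to bound $\P(x\in D')$ for a fixed $x$. Let $y\in\mathcal Y_j(x)$. Since $r_{j+1}\le\frac32r_j$, we have $\cB(x,2r_j)\subset\cB(y,4r_j)$, and thus
\[
\nu(\cB(y,\rho_1r_j/8))\ge\varGamma^{-1}\nu(\cB(x,2r_j)),\qquad\cB(y,\rho_1r_j/8)\subset\cB(x,2r_j)\setminus\cB(x,r_j/2).
\]
This has two consequences. First, if $\mathcal Y_j(x)$ is nonempty, then $\phi_x(2r_j)-\phi_x(r_j/2)\ge1/\varGamma$. By \eqref{eq:tele}, this happens for at most $JH\varGamma$ values of $j$. Second, let $\mathcal N_j$ be a maximal subset of $\mathcal Y_j(x)$ with pairwise distances greater than $\rho_1r_j/4$. The balls of radius $\rho_1r_j/8$ around its points are disjoint, so $|\mathcal N_j|\le\varGamma$.

If $y\in\mathcal Y_j(x)$ forms a steep pair with $x$, choose $y'\in\mathcal N_j$ within distance $\rho_1r_j/4$ of $y$. Then
\[
|\inp{w,y'-x}|\ge\tfrac34\rho_1r_j\ge\tfrac12\rho_1\norm{y'-x}.
\]
There are at most $JH\varGamma^2$ candidates $y'$, and they do not depend on $w$. Lemma~\ref{lem:std}(iii) now gives $\P(x\in D')\le2JH\varGamma^2e^{-\rho_1^2n/8}=2JHe^{-\rho_1^2n/16}$.
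\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:escape}}]
Let $E$ be closed and $\rho$-flat along $w$. Let $\sigma$ be the $n$th singular value of $B_\star$, and choose $v$ with $B_\star v=w$ and $\norm v\le1/\sigma$. The vector $b=B_\star v_S$ satisfies
\[
\E\norm{b-w}^2\le\norm{B_\star}^2(1-\theta)\norm v^2\le\chi^2(1-\theta)\le1-\rho^2-\epsilon .
\]
By Markov's inequality, $\norm{b-w}^2\le1-\rho^2-\epsilon/2$ with probability at least $\epsilon/2$. Fix such an $S$. Then $2\inp{w,b}\ge\norm b^2+\rho^2+\epsilon/2\ge2\rho\norm b+\epsilon/2$. The unit vector $\bar v=v_S/\norm{v_S}$ therefore obeys
\begin{equation}\label{eq:margin}
\inp{w,B_\star\bar v}-\rho\norm{B_\star\bar v}\ge\sigma\epsilon/4 .
\end{equation}

Write $g_S=\xi\bar v+g^\perp$, where $\xi$ is standard normal and independent of $g^\perp$, and condition on $g^\perp$. Suppose that two values $\xi<\xi'$ give inputs $u,u'$ with $B_\star u,B_\star u'\in E$. Rounding moves a vector by at most $\Delta\sqrt p/2$, and the map $d\mapsto\inp{w,d}-\rho\norm d$ is $2$-Lipschitz. Flatness and \eqref{eq:margin} give
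\[
0\ge\inp{w,B_\star(u'-u)}-\rho\norm{B_\star(u'-u)}\ge(\xi'-\xi)\frac{\sigma\epsilon}4-2\norm{B_\star}\Delta\sqrt p .
\]
So the values of $\xi$ with $B_\star u\in E$ lie in an interval of length $2r$, where $r=4\chi\Delta\sqrt p/\epsilon$. Among such intervals the centered one has the largest Gaussian measure. The conditional probability that $B_\star u\notin E$ is thus at least
\[
\P(|\xi|>r)=\sqrt{\frac2\pi}\int_0^\infty e^{-(r+s)^2/2}\,ds\ge\sqrt{\frac2\pi}\,e^{-r^2}\int_0^\infty e^{-s^2}\,ds\ge\frac12e^{-r^2}.
\]
This proves the bound on $q$. Affine hyperplanes are flat, so the same argument with the $p\times p$ identity in place of $B_\star$ proves the bound on $q_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:mix}}]
Suppose that $\epsilon=\theta-\rho^2>0$. Let $S$ be the set of coordinates drawn from $\mu_{\rm ac}$, and let $E$ be closed and $\rho$-flat along $w$. As above, \eqref{eq:margin} holds with probability at least $\epsilon/2$. In that case each line parallel to $\bar v$ meets $B_\star^{-1}E$ at most once. Given $S$ and the remaining coordinates, $u_S$ has a density on $\R^S$, so Fubini's theorem gives $B_\star u\notin E$ almost surely. Thus $q\ge\epsilon/2$. Since $B_\star$ maps hyperplanes to hyperplanes, $q_0\ge q$.

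Suppose instead that $\epsilon=(\rho^2-\theta)/5>0$. Choose a finite set $F\subset\R$ with $\mu(F)\ge1-\theta-\epsilon$. Choose $s>0$, smaller than all gaps in $F$, such that $F'=\{a:0<\operatorname{dist}(a,F)\le s\}$ has $\mu(F')\le\epsilon$. Let $E_0$ consist of the vectors that have at least $(1-\theta-2\epsilon)n$ coordinates in $F$, at most $2\epsilon n$ coordinates in $F'$, and coordinate sum at most $\rho s\sqrt\epsilon\,n/2$ in absolute value. The inequalities of Hoeffding and Bernstein give $\P(u\notin E_0)\le4e^{-cn}$.

Suppose that $x,y\in E_0$ and that $d=y-x$ satisfies $|\sum_id_i|>\rho\sqrt n\norm d$. Then $\norm d^2<s^2\epsilon n$, so fewer than $\epsilon n$ entries have $|d_i|>s$. If $x_i\in F$, $|d_i|\le s$ and $y_i\notin F'$, then $d_i=0$. Hence $d$ has at most $(\theta+5\epsilon)n=\rho^2n$ nonzero entries. The Cauchy--Schwarz inequality now gives $|\sum_id_i|\le\rho\sqrt n\norm d$, a contradiction. So $E_0$ is flat, and so is the closure of $B_\star E_0$.
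\end{proof}

\section{Auxiliary lemmas}
The three parts of the first lemma come from \citet{Tal}, \citet[Lemma 1]{LM} and \citet[Lemma 2.2]{Ball}, respectively.

\begin{lem}\label{lem:std}
Let $g$ have the standard Gaussian law $\gamma$ on $\R^n$, and let $w=g/\norm g$.
\begin{enumerate}
\item[(i)] Every probability measure $Q$ on $\R^n$ admits a coupling $G\sim Q$, $G'\sim\gamma$ with $\E\norm{G-G'}^2\le2\,\KL(Q\,\|\,\gamma)$.
\item[(ii)] For $0<\epsilon\le1/2$, $\P\big(\big|\norm g/\sqrt n-1\big|>\epsilon\big)\le2e^{-n\epsilon^2/2}$. Also $\P(\norm g>2\sqrt n)\le e^{-n/2}$.
\item[(iii)] For a unit vector $v$ and $0<t\le1/2$, $\P(|\inp{w,v}|\ge t)\le2e^{-nt^2/2}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:lip}
Let $\nu$ be a finitely supported probability measure on $\R^n$, and let $s>0$. Then $\varPsi(v)=-\log\sum_x\nu(x)e^{-\norm{v-x}^2/(2s)}$ is nonnegative, and $\sqrt\varPsi$ is $(2s)^{-1/2}$-Lipschitz.
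\end{lem}
\begin{proof}
By the Gibbs variational formula,
\[
\varPsi(v)=\min_\pi\Big\{\KL(\pi\,\|\,\nu)+\frac1{2s}\sum_x\pi(x)\norm{v-x}^2\Big\},
\]
where $\pi$ ranges over probability measures on the support of $\nu$. For each $\pi$, the expression in braces is nonnegative, and its square root is $(2s)^{-1/2}$-Lipschitz in $v$ by Minkowski's inequality. Both properties pass to the minimum.
\end{proof}

The last lemma justifies the comparison with linear systems in the introduction.

\begin{lem}
If $f\in\cF$ is quadratic and $B_\star$ has rank $n$, then an i.i.d.\ input of rate $O(\log p)$ gives exact recovery with probability at least $1-\delta$ whenever $T\ge72(n+p+\log(1/\delta))$.
\end{lem}
\begin{proof}
The level sets in Lemma~\ref{lem:flat}(i) are now hyperplanes, so the proof of Theorem~\ref{thm:crit}(i) works with $q_*=q_0$. Let $u$ have four-wise independent uniform signs, which requires only $O(p^2)$ values \citep{ABI}. For $v\ne0$ and $\xi=\inp{v,u}-c$, we have $\E\xi^4\le3(\E\xi^2)^2$. Hence $\P(\xi\ne0)\ge1/3$ by the Cauchy--Schwarz inequality, and $q_0\ge1/3$.
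\end{proof}

\end{document}
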